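# The Price of Nestedness in Multivariate Newton Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton interpolation raises the degree of an interpolant by adding nodes and keeping the old ones. We ask how stable this can be for total degree $n$ on the cube $[-1,1]^m$, with $m$ fixed and nodes chosen independently of the function. We prove that every nested sequence of unisolvent sets, one for each degree and with no grid structure assumed, has Lebesgue constants at least $c_m\sqrt n$ for infinitely many $n$. Moreover, the interpolants of some function in the Sobolev space $H^{m/2+1/200}$ are unbounded. So no such scheme has polylogarithmic Lebesgue constants, and none converges uniformly on all spaces $H^k$, $k>m/2$. For Newton grids in $m\ge2$ variables, whose generating points may be chosen and ordered anew for each degree, the Lebesgue constant is at least $n^{(m-1)/2-o(1)}$. Uniform convergence then fails on $C^r$ for every integer $r<(m-1)/9$. In particular, the convergence theorem stated by Hecht, Hoffmann, Cheeseman and Sbalzarini for Newton–Chebyshev nodes does not hold for $m\ge2$. The proofs compare, across scales, the volumes spanned by multivariate divided differences.

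## 1 Introduction

Let $\Omega=[-1,1]^m$, and let $\Pi_n$ be the space of real polynomials in $m$ variables of total degree at most $n$. Its dimension is $N(n)=\binom{m+n}{m}$. A set $P\subseteq\Omega$ of $N(n)$ points is *unisolvent of degree $n$* if every $f\in C^0(\Omega)$ has exactly one interpolant
$$S_Pf=\sum_{p\in P}f(p)L_p\in\Pi_n .$$
We measure the stability of $S_P$ by
$$\Lambda_q(P)=\max_{x\in\Omega}\Big(\sum_{p\in P}|L_p(x)|^q\Big)^{1/q},\qquad q=1,2 .$$
Here $\Lambda_1$ is the Lebesgue constant, while $\Lambda_2$ governs interpolation of Sobolev functions. They satisfy $\Lambda_2\le\Lambda_1\le\sqrt{N(n)}\,\Lambda_2$.

The distinguishing feature of Newton's method is that each degree reuses all earlier samples.

**Problem 1 (nested interpolation).** Choose sets $P_0\subset P_1\subset\dots\subset P_n\subseteq\Omega$ such that $P_j$ is unisolvent of degree $j$ and every $S_{P_j}$ is as stable as possible.

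We call any such sequence a *Newton chain* of length $n$, and we allow $n=\infty$. Chains are the node sets of the block Newton formula of Sauer and Xu [3]. They include multivariate Leja sequences [4].

The most widely used examples are the *Newton grids* of [1], which we write in the multi-index form of [2]. For each $i=1,\dots,m$ choose distinct *generating points* $p_{i,0},\dots,p_{i,n}\in[-1,1]$, and put
$$G=\{p_\alpha=(p_{1,\alpha_1},\dots,p_{m,\alpha_m}) : \alpha\in\mathbb N^m,\ |\alpha|\le n\}.$$
This set is unisolvent of degree $n$ [1, 2]. It is a *Newton–Chebyshev grid* if, in every coordinate, the generating points are the zeros of the Chebyshev polynomial $T_{n+1}$ in some order.

The following known facts serve as a benchmark. They are not used in our proofs.

**Theorem 0.**

1. Every unisolvent set of degree $n$ has $\Lambda_1\ge c_m(\log n)^m$ [5].
2. This order is attained by the Chebyshev points for $m=1$ and by the Padua points for $m=2$ [6]. Interpolation in these points therefore converges uniformly for all Hölder functions, and hence on $H^k(\Omega)$ for every $k>m/2$.
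3. In every dimension there are infinite Newton chains with polynomially bounded Lebesgue constants [7, 8]; see also [9].

The sets in part 2 are not nested from one degree to the next. The aim of [1] was to obtain their approximation quality together with the Newton structure. Main Result III of that paper states that Newton–Chebyshev interpolation has norm $O((\log n)^m)$ from $H^k$ to $C^0$ and converges uniformly for every periodic $f\in H^k$, $k>m/2$. This leads to the following question.

**Question 1.** Is there any Newton chain, or any sequence of Newton grids, that

1. has polylogarithmic Lebesgue constants, or at least
2. converges uniformly on $H^k(\Omega)$ for every $k>m/2$?

For chains in one variable, a negative answer to the first part can be read off from a theorem of Beck [10], with an unspecified exponent; see Section 3. Pouchol [11] recently obtained a universal lower bound for univariate Leja sequences from the size of their Newton pivots. Both arguments rely on the univariate node polynomial, which general chains in several variables do not have. For such chains we know of no earlier lower bound beyond Theorem 0(1).

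### 1.1 Statement of Contribution

We answer both parts of Question 1 in the negative, for chains in every dimension and for grids in every dimension $m\ge2$.

- **R1)** Nestedness alone forces Lebesgue constants of order at least $\sqrt n$ along a subsequence.
- **R2)** Nestedness alone raises the Sobolev threshold for uniform convergence strictly above $m/2$.
- **R3)** For Newton grids, both the growth exponent of the Lebesgue constant and the number of continuous derivatives needed for convergence increase at least linearly with $m$.

In particular, part (ii) of Main Result III in [1] is incorrect for $m\ge2$, and other generating points or orderings cannot repair it. The unisolvence and algorithmic results of [1] are not affected.

### 1.2 Paper Outline

Section 2 states the results. Section 3 reviews the univariate case, and Section 4 introduces the determinants used throughout. Section 5 proves the lower bounds for chains, and Section 6 those for grids. Section 7 derives the divergence results. Sections 8 and 9 give applications and open questions.

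## 2 Main Results

We write $\|\cdot\|$ for the uniform norm on $\Omega$. For real $k$, $H^k(\Omega)$ is the space of restrictions of functions in $H^k(\mathbb R^m)$. A sequence of unisolvent sets $P_n$ *diverges on* a Banach space $X\subseteq C^0(\Omega)$ if $\sup_n\|S_{P_n}f\|=\infty$ for some $f\in X$. By the Banach–Steinhaus theorem, this happens exactly when the operator norms $\|S_{P_n}\|_{X\to C^0}$ are unbounded, and then such $f$ form a dense $G_\delta$ subset of $X$.

**Theorem 1 (Main Result I).** Let $m\ge1$.

1. For every $\varepsilon>0$ there is $n_0=n_0(m,\varepsilon)$ such that every Newton chain of length $n\ge n_0$ satisfies
$$\max_{j\le n}\Lambda_1(P_j)\ge n^{1/2-\varepsilon},\qquad \max_{j\le n}\Lambda_2(P_j)\ge n^{1/95}.$$
2. Let $n_1<n_2<\cdots$, and let $P_{n_1}\subset P_{n_2}\subset\cdots\subseteq\Omega$ be unisolvent of these degrees. Then
$$\limsup_{j\to\infty}\ \Lambda_1(P_{n_j})\Big(1-\frac{N(n_j)}{N(n_{j+1})}\Big)^{1/2}\ge2^{-m-3}.$$
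In particular, every infinite Newton chain has $\limsup_n\Lambda_1(P_n)/\sqrt n\ge2^{-m-3}/\sqrt m$.

**Theorem 2 (Main Result II).** Let $m\ge1$. Every infinite Newton chain diverges on $H^k(\Omega)$ for $m/2<k\le m/2+1/200$. It also diverges on the Hölder space $C^{0,\sigma}(\Omega)$ for $0<\sigma<1/5$.

For grids, no relation between different degrees is needed.

**Theorem 3 (Main Result III).** Let $m\ge2$. For each $n$, let $G_n$ be any Newton grid of degree $n$.

1. For every $\varepsilon>0$ and all $n\ge n_0(m,\varepsilon)$,
$$\Lambda_1(G_n)\ge n^{(m-1)/2-\varepsilon},\qquad\Lambda_2(G_n)\ge n^{(m-1)/95}.$$
2. The sequence $(G_n)$ diverges on the spaces of Theorem 2, and on $C^r(\Omega)$ for every integer $0\le r<(m-1)/9$.
3. If the $G_n$ are Newton–Chebyshev grids, in any orderings, they diverge on the periodic space $H^k(\mathbb R^m/2\mathbb Z^m)$ whenever
$$0<k-\frac m2<\max\Big\{\frac14,\frac{m-1}{190}\Big\}.$$

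Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $m$ and on the fixed parameters of the statement at hand, never on $n$ or the nodes. Logarithms are natural.

## 3 Newton Interpolation in Dimension 1

We identify a finitely supported vector $\nu=\sum_p\nu(p)\delta_p$ with the functional $f\mapsto\sum_p\nu(p)f(p)$.

Let $p_0,p_1,\dots\in[-1,1]$ be distinct, $P_j=\{p_0,\dots,p_j\}$ and $w_j(x)=\prod_{l<j}(x-p_l)$. The correction made at the node $p_j$ is the *surplus*
$$\rho_j(f)=f(p_j)-S_{P_{j-1}}f(p_j)=\sum_{l\le j}\frac{w_{j+1}'(p_j)}{w_{j+1}'(p_l)}f(p_l).\tag{1}$$
It is a multiple of the $j$-th divided difference and annihilates all polynomials of degree below $j$. We put $\rho_0=\delta_{p_0}$.

**Lemma 1.** If $n\ge1$ and $p_0,\dots,p_n$ are the zeros of $T_{n+1}$ in any order, then both $\|\rho_n\|_1$ and $\|\rho_n\|_2^2$ are at least $(n+1)/2$.

*Proof.* Write $p_l=\cos\theta_l$ with $0<\theta_l<\pi$. Then $|T_{n+1}'(p_l)|=(n+1)/\sin\theta_l$. By (1), $|\rho_n(p_l)|=\sin\theta_l/\sin\theta_n\ge\sin\theta_l$. Finally, $\sum_l\sin\theta_l\ge\sum_l\sin^2\theta_l=(n+1)/2$. ∎

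Deleting a single Chebyshev point therefore raises the Lebesgue constant from $O(\log n)$ to at least $(n-1)/2$. The argument in [1, Section 7.2] uses the assertion that passing to a subset cannot increase the Lebesgue constant, and this is where it fails.

Other sequences cannot avoid polynomial growth either. We have $2^jw_j=2T_j-S_{P_{j-1}}(2T_j)$ for $j\ge1$, and with $z=e^{i\theta}$,
$$|2^jw_j(\cos\theta)|=\prod_{l<j}|z-e^{i\theta_l}|\,|z-e^{-i\theta_l}|.$$
Beck [10] proved that, for any sequence on the unit circle, one of the first $n$ partial products $\prod(z-z_l)$ has maximum modulus at least $n^c$ on the circle. Hence $\max_{j\le n}\Lambda_1(P_j)\ge c\,n^c$.

The exponent $1/2$ has a simple motivation. The pivots $2^j|w_j(p_j)|$, $j\le n$, multiply to a Chebyshev–Vandermonde determinant. For well-distributed nodes this determinant is about $n^{n/2}$, so a typical pivot is about $\sqrt n$. A related mechanism produces large growth factors in Gaussian elimination [12]. Section 5.1 gives a rigorous multivariate version that assumes nothing about the distribution of the nodes.

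## 4 Multivariate Divided Differences

Put $\Phi_0=1$ and $\Phi_l=2T_l$ for $l\ge1$, and let $\Phi_\alpha(x)=\prod_i\Phi_{\alpha_i}(x_i)$. Since $\Phi_\alpha$ equals $(2x)^\alpha$ plus terms of lower total degree,
$$\|\Phi_\alpha\|\le2^m,\qquad\deg(\Phi_\alpha\Phi_\gamma-\Phi_{\alpha+\gamma})<|\alpha|+|\gamma|.\tag{2}$$
Let $c_\alpha(Q)$ be the coefficient of $\Phi_\alpha$ in a polynomial $Q$. It is the integral of $Q\prod_iT_{\alpha_i}(x_i)$ against the product arcsine probability measure, so $|c_\alpha(Q)|\le\|Q\|$.

For $P$ unisolvent of degree $n$, set
$$V(P)=\big|\det(\Phi_\alpha(p))_{p\in P,\,|\alpha|\le n}\big|,\qquad u(P)=\frac{\log V(P)}{N(n)}.$$

Now let $P_a\subset P_b$ be unisolvent of degrees $a<b$. Define
$$J(a,b)=\{\alpha: a<|\alpha|\le b\},\qquad D(a,b)=\#J(a,b)=N(b)-N(a),$$
$$R(a,b)=\{\nu\in\mathbb R^{P_b}:\nu(Q)=0\text{ for all }Q\in\Pi_a\}.$$
The space $R(a,b)$ has dimension $D(a,b)$, and it has two natural bases.

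- The *surpluses* $r_x(f)=f(x)-S_{P_a}f(x)$, for $x\in P_b\setminus P_a$.
- The *divided differences* $e_\alpha(f)=c_\alpha(S_{P_b}f)$, for $\alpha\in J(a,b)$. They do not depend on $a$, and $e_\alpha(\Phi_\gamma)=\delta_{\alpha\gamma}$ for $|\gamma|\le b$.

**Lemma 2.** Write $D=D(a,b)$.

1. $-\log\Lambda_1(P_b)\le u(P_b)\le\log\big(2^m\sqrt{N(b)}\big)$.
2. The matrix $\big(r_x(\Phi_\alpha)\big)$, with $x\in P_b\setminus P_a$ and $\alpha\in J(a,b)$, has determinant of modulus $V(P_b)/V(P_a)$. Moreover,
$$\Lambda_1(P_b)^{-D}\le V(P_b)/V(P_a)\le\big(2^{m+1}\sqrt D\,\Lambda_1(P_a)\big)^D.$$

*Proof.* The matrix in part 2 is the Schur complement of the Vandermonde matrix of $P_a$ in that of $P_b$. This gives its determinant. Its entries are at most $2^m(1+\Lambda_1(P_a))$ in modulus, so both upper bounds follow from Hadamard's inequality.

The inverse of the Vandermonde matrix of $P_b$ is $\big(c_\alpha(L_p)\big)$, and the inverse of the Schur complement is a submatrix of it. With suitable signs,
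$$\sum_p|c_\alpha(L_p)|=c_\alpha\Big(\sum_p\pm L_p\Big)\le\Lambda_1(P_b).$$
Hadamard's inequality, applied to these two inverses, gives the lower bounds. ∎

Consider a Newton chain of length $n$. For $x\in P_j\setminus P_{j-1}$, let $\rho_x$ be the surplus belonging to the pair $P_{j-1}\subset P_j$. Put
$$K_q=\max_{x\in P_n\setminus P_0}\|\rho_x\|_q,\qquad\text{so that}\qquad K_q^q\le1+\max_{j<n}\Lambda_q(P_j)^q.\tag{3}$$
We call the chain *$\kappa$-tame* if $\Lambda_1(P_j)\le n^\kappa$ for all $j\le n$. The volume, $\operatorname{vol}$, of a family of vectors is the square root of its Gram determinant.

## 5 Lebesgue Functions of Newton Chains

### 5.1 The Square-Root Bound

We first show that a small, stable enlargement of the node set must lower the normalized Vandermonde determinant.

**Proposition 1.** Let $P_a\subset P_b$ be unisolvent of degrees $a<b$. Put $N=N(b)$, $D=D(a,b)$ and $K=\max_x\|r_x\|_1$. Then
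$$u(P_b)-u(P_a)\le\frac{D}{N(a)}\log\Big(2^{m+1/2}K\sqrt{D/N}\Big).$$

*Proof. Step 1: a weighted norm.* For $p\in P_b$ put
$$\omega(p)=1+\frac N{DK}\sum_{x\in P_b\setminus P_a}|r_x(p)|,\qquad\|\nu\|_\omega^2=\sum_{p\in P_b}\frac{\nu(p)^2}{\omega(p)}.$$
The mean of $\omega$ is at most $2$, so $\prod_p\omega(p)\le2^N$. Since $\omega(p)\ge N|r_x(p)|/(DK)$, we also have $\|r_x\|_\omega^2\le K^2D/N$.

Order the multi-indices by total degree, and lexicographically within each degree. This order $\prec$ is invariant under translation. Orthogonalize the $e_\alpha$, $\alpha\in J(a,b)$, with respect to $\|\cdot\|_\omega$, starting from the largest index. The resulting vectors $\nu_\alpha$ satisfy
$$\nu_\alpha(\Phi_\alpha)=1,\qquad\nu_\alpha(\Phi_\gamma)=0\quad(\gamma\prec\alpha).$$
The product of their norms is the volume of the $e_\alpha$. By Lemma 2(2) and Hadamard's inequality,
$$\prod_{\alpha\in J(a,b)}\|\nu_\alpha\|_\omega\le\big(K\sqrt{D/N}\big)^D\,\frac{V(P_a)}{V(P_b)}.\tag{4}$$

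*Step 2: generating all lower degrees.* For every $\beta$ with $|\beta|\le b$, choose $\alpha(\beta)\in J(a,b)$ with $\alpha(\beta)\ge\beta$ componentwise. Define
$$\mu_\beta(p)=\Phi_{\alpha(\beta)-\beta}(p)\,\nu_{\alpha(\beta)}(p).$$
By (2), $\mu_\beta(\Phi_\beta)=1$ and $\mu_\beta(\Phi_\gamma)=0$ for $\gamma\prec\beta$. Thus the product of the $N\times N$ matrix $(\mu_\beta(p))$ with the Vandermonde matrix of $P_b$ is unitriangular. Hadamard's inequality in the weighted norm gives
$$1=V(P_b)\,\big|\det(\mu_\beta(p))\big|\le V(P_b)\,2^{N/2}\,2^{mN}\prod_{|\beta|\le b}\|\nu_{\alpha(\beta)}\|_\omega.\tag{5}$$

*Step 3: using all indices equally often.* For $\beta\in J(a,b)$, take $\alpha(\beta)=\beta$. For $|\beta|\le a$, choose $\alpha(\beta)$ at random by Pólya's urn. First choose a target degree $t\in(a,b]$ with probability $D(t-1,t)/D$. Then, until degree $t$ is reached, increase the $i$-th entry of the current index $\gamma$ by one with probability $(\gamma_i+1)/(|\gamma|+m)$.

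The transition probabilities into an index $\alpha$ of degree $l+1$ sum to $\sum_i\alpha_i/(l+m)=(l+1)/(l+m)$, which does not depend on $\alpha$. So each step carries the uniform distribution on degree $l$ to the uniform distribution on degree $l+1$. Each $\alpha\in J(a,b)$ is therefore used $1+N(a)/D=N/D$ times in expectation.

Take logarithms and expectations in (5), insert (4), and divide by $N$:
$$0\le u(P_b)+\log\Big(2^{m+1/2}K\sqrt{D/N}\Big)-\frac{N\,u(P_b)-N(a)\,u(P_a)}{D}.$$
Since $N=N(a)+D$, this is the claim. ∎

**Corollary 1.** Fix $\kappa>0$ and $0<\varepsilon<1/2$. For all large $n$, every $\kappa$-tame chain of length $n$ has $K_1\ge n^{1/2-\varepsilon}$.

*Proof.* For $a=j-1$ and $b=j$ we have $D/N(a)=m/j$ and $D/N\le m/j$. If $K_1<n^{1/2-\varepsilon}$, Proposition 1 gives
$$u(P_j)-u(P_{j-1})\le\frac mj\log\big(Cn^{-\varepsilon/2}\big)\qquad(n^{1-\varepsilon}<j\le n).$$
The right-hand sides sum to $-(m\varepsilon^2/2+o(1))(\log n)^2$. By Lemma 2(1), the left-hand sides sum to $O(\log n)$. This is a contradiction. ∎

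*Proof of Theorem 1(2).* Write $N_j=N(n_j)$ and $u_j=u(P_{n_j})$. Suppose that
$$\Lambda_1(P_{n_j})\,(1-N_j/N_{j+1})^{1/2}<2^{-m-3}\qquad\text{for all large }j.$$
Apply Proposition 1 with $K\le2\Lambda_1(P_{n_j})$. The argument of the logarithm is then at most $2^{-3/2}<1/e$. Hence
$$u_{j+1}-u_j\le-\frac{N_{j+1}-N_j}{N_j}\le-\log\frac{N_{j+1}}{N_j},$$
so $u_j+\log N_j$ is bounded above.

Our assumption also gives $\Lambda_1(P_{n_j})\le\sqrt{1+N_j}$. By Lemma 2(1), $u_j\ge-\frac12\log(1+N_j)$, which is a contradiction.

The last assertion follows from $1-N(n)/N(n+1)=m/(n+1+m)$. ∎

### 5.2 The Quadratic Lebesgue Function

The bound on $\Lambda_2$ needs a different argument. If all surpluses had small Euclidean norm, then neighbouring spaces $R(a,b)$ would be nearly orthogonal at most scales. Multiplication by a Chebyshev polynomial rules this out, because it is symmetric but moves divided differences only towards lower degree.

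Fix a $\kappa$-tame chain of length $n$. We work in the Euclidean space $\mathbb R^{P_n}$, and $\pi_U$ denotes the orthogonal projection onto a subspace $U$.

The vectors $\rho_x$, $x\in P_b\setminus P_a$, form a basis of $R(a,b)$. Put
$$g(a,b)=2\log\operatorname{vol}(\rho_x:x\in P_b\setminus P_a),\qquad h(a,b)=\log\operatorname{vol}(e_\alpha:\alpha\in J(a,b)).$$
The restrictions of these $\rho_x$ to $P_b\setminus P_a$ form a unitriangular matrix, so their volume is at least $1$. Together with Hadamard's inequality, this gives
$$0\le g(a,b)\le2D(a,b)\log K_2.\tag{6}$$
The matrix $(\rho_x(\Phi_\alpha))$ is block triangular with respect to degree. Lemma 2(2), applied to its diagonal blocks, gives
$$h(a,b)=\tfrac12g(a,b)-\log\big(V(P_b)/V(P_a)\big).\tag{7}$$
By tameness, (3), (6) and Lemma 2(2),
$$g(a,b)+|h(a,b)|\le C(b-a)\,n^{m-1}\log n.\tag{8}$$

For subspaces with $U\cap W=\{0\}$, let $\sigma_i<1$ be the singular values of $\pi_U\pi_W$, and set
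$$I(U,W)=-\sum_i\log(1-\sigma_i^2).$$
Up to a factor of $2$, this is the Gaussian mutual information of Gelfand and Yaglom [13]. We use three elementary properties.

- In the Hilbert–Schmidt norm, $\|\pi_U\pi_W\|_{HS}^2=\sum_i\sigma_i^2\le I(U,W)$.
- $I$ does not increase when $U$ and $W$ are replaced by subspaces, since the singular values do not increase.
- If bases of $U$ and $W$ are joined, the Gram determinant is the product of the two Gram determinants times $e^{-I(U,W)}$.

The last property and (7) give, for $a<b<b'$,
$$\begin{aligned}I\big(R(a,b),R(b,b')\big)&=g(a,b)+g(b,b')-g(a,b')\\&=2h(a,b)+2h(b,b')-2h(a,b').\end{aligned}\tag{9}$$

**Lemma 3.** Let $s\ge1$, $t\ge0$ and $t+4s\le n$. Write $d_t=D(t+s,t+2s)$ and $h_t=h(t+s,t+2s)$, and put $\ell=\log\big(2^m\sqrt{N(n)}\big)$. Then
$$I_t:=g(t,t+2s)+g(t+2s,t+4s)-g(t,t+4s)$$
satisfies
$$17\,I_t\ge d_t+2(h_t-h_{t+s})-2(d_{t+s}-d_t)\,\ell.$$

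*Proof.* Consider the spaces
$$U=R(t,t+2s),\qquad W=R(t+2s,t+4s),$$
$$B=R(t+s,t+2s)\subseteq U,\qquad A=R(t+2s,t+3s)\subseteq W.$$
By (9), $I_t=I(U,W)$. Put $E=A\oplus B=R(t+s,t+3s)$, and let $B'$ be the orthogonal complement of $A$ in $E$.

Let $Z$ be the diagonal operator that multiplies $\nu(p)$ by the value of $T_s$ at the first coordinate of $p$. It is symmetric and has norm at most $1$. It preserves supports and maps $R(a,b)$ into $R(a-s,b)$. In particular, $ZB\subseteq U$ and $ZA\subseteq E$. We estimate $\pi_{B'}Z\pi_A$ from both sides.

*Upper bound.* By symmetry of $Z$ and the inclusion $ZB\subseteq U$,
$$\|\pi_BZ\pi_A\|_{HS}=\|\pi_AZ\pi_B\|_{HS}=\|\pi_A\pi_UZ\pi_B\|_{HS}\le\|\pi_W\pi_U\|_{HS}\le\sqrt{I_t}.$$
Since $\dim E=\dim A+\dim B$,
$$\|\pi_{B'}(\pi_E-\pi_B)\|_{HS}^2=\operatorname{tr}\big((\pi_E-\pi_A)(\pi_E-\pi_B)\big)=\operatorname{tr}(\pi_A\pi_B)\le I_t.$$
Now $\pi_{B'}=\pi_{B'}\pi_B+\pi_{B'}(\pi_E-\pi_B)$. The triangle inequality therefore gives
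$$\|\pi_{B'}Z\pi_A\|_{HS}^2\le4I_t.\tag{10}$$

*Lower bound.* Use the divided differences $e_\alpha$ of $P_{t+3s}$. Those with $\alpha\in J(t+s,t+3s)$ span $E$, and those with $\alpha\in J(t+2s,t+3s)$ span $A$. For $\beta\in J:=J(t+s,t+2s)$, put $\beta^+=\beta+(s,0,\dots,0)$. Let $A_0\subseteq A$ be the span of the $e_{\beta^+}$. Both $A_0$ and $B'$ have dimension $d_t$.

For $\gamma\in J$, the coefficient of $e_\gamma$ in $2Ze_{\beta^+}\in E$ is
$$(2Ze_{\beta^+})(\Phi_\gamma)=c_{\beta^+}\big(\Phi_{(s,0,\dots,0)}\Phi_\gamma\big).$$
By (2), it equals $\delta_{\beta\gamma}$ whenever $|\gamma|\le|\beta|$. These coefficients thus form a unitriangular matrix. Since $\pi_{B'}$ annihilates $A$,
$$\operatorname{vol}(2\pi_{B'}Ze_{\beta^+}:\beta\in J)=\operatorname{vol}(\pi_{B'}e_\gamma:\gamma\in J)=\exp\big(h(t+s,t+3s)-h_{t+s}\big).$$

Each $e_\alpha$ has distance at least $e^{-\ell}$ from the span of the others. Indeed, $e_\alpha(\Phi_\alpha)=1$, the others annihilate $\Phi_\alpha$, and the Euclidean norm of $\Phi_\alpha$ on $P_n$ is at most $e^\ell$. The basis of $A_0$ is completed to that of $A$ by $d_{t+s}-d_t$ such vectors. Hence
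$$\operatorname{vol}(e_{\beta^+}:\beta\in J)\le\exp\big(h_{t+s}+(d_{t+s}-d_t)\ell\big).$$

Consequently, the product of the singular values of $\pi_{B'}Z:A_0\to B'$ is at least $2^{-d_t}e^{y/2}$, where
$$y=2h(t+s,t+3s)-4h_{t+s}-2(d_{t+s}-d_t)\ell.$$
By the inequality of arithmetic and geometric means,
$$\|\pi_{B'}Z\pi_A\|_{HS}^2\ge\frac{d_t}4\,e^{y/d_t}\ge\frac{d_t+y}4.$$
With (10), this gives $16I_t\ge d_t+y$. Finally, by (9),
$$2h(t+s,t+3s)=2h_t+2h_{t+s}-I(B,A)\ge2h_t+2h_{t+s}-I_t.$$
Inserting this into $y$ proves the lemma. ∎

The loss in Lemma 3 occurs at every dyadic scale, and these losses add up.

**Proposition 2.** Fix $\kappa>0$. For all large $n$, every $\kappa$-tame chain of length $n$ has $K_2\ge n^{1/94.5}$.

*Proof.* Let $\tau=\lfloor n/2\rfloor$, and put
$$F(s)=\frac1s\sum_{t=0}^{\tau-1}g(t,t+s)\ge0,\qquad M=\sum_{t=0}^{\tau-1}D(t,t+1)=N(\tau)-1\ge cn^m.$$
For $s\le n/8$, sum Lemma 3 over $0\le t<\tau$.

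On the right, the differences $h_t-h_{t+s}$ and $d_{t+s}-d_t$ telescope. Each leaves $2s$ terms, so by (8) their total contribution is $O(s^2n^{m-1}\log n)$. Since $D(j,j+1)$ is nondecreasing in $j$, we have $\sum_td_t\ge sM$.

On the left, shifting the summation index by $2s$ and using (8) again gives
$$\sum_tI_t=4s\big(F(2s)-F(4s)\big)+O(s^2n^{m-1}\log n).$$
Therefore
$$F(2s)-F(4s)\ge\frac M{68}-Cs\,n^{m-1}\log n.$$

Let $L=\lfloor\log_2(n/\log n)\rfloor$, and sum over $s=1,2,4,\dots,2^{L-1}$. The error terms total $O(n^m)$, and $F\ge0$. Hence
$$F(2)\ge\frac{LM}{68}-Cn^m.$$
On the other hand, (6) gives $F(2)\le(2M+Cn^{m-1})\log K_2$, and $\log K_2=O(\log n)$ by tameness. Thus
$$\log K_2\ge\frac L{136}-C\ge\frac{\log n-\log\log n}{136\log2}-C.$$
Since $136\log2<94.3$, the claim follows. ∎

*Proof of Theorem 1(1).* Suppose first that the chain is not $(m+1)$-tame. Since $\sqrt{N(n)}\le n^m$ for $n\ge2$, some $P_j$ then has $\Lambda_1\ge\Lambda_2\ge n$. Otherwise, combine (3) with Corollary 1, applied with a smaller $\varepsilon$, and with Proposition 2. ∎

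## 6 Newton Grids

A single Newton grid contains a univariate chain in every coordinate, and the losses of these chains multiply.

Let $G$ be a Newton grid of degree $n$ in $m\ge2$ variables. Write $P^{(i)}_j=\{p_{i,0},\dots,p_{i,j}\}$, and let $\rho^{(i)}_j$ be the surpluses (1) of this chain. For $j\le n$, let $G_j'$ be the Newton grid of degree $j$ in the first $m-1$ variables, with the same generating points. The product structure in the next lemma is familiar from sparse interpolation [7].

**Lemma 4.**

1. Let $w(x_m)$ be $\prod_{l<n-j}(x_m-p_{m,l})$, normalized to have maximum modulus $1$ on $[-1,1]$. For every function $\phi$ of the first $m-1$ variables,
$$S_G(\phi w)=(S_{G_j'}\phi)\,w.$$
In particular, $\Lambda_1(P_j^{(i)})\le\Lambda_1(G)$ for $i<m$ and $j\le n$.
2. Let $|\beta|=n+1$ and $\beta_i\le n$ for all $i$. Then
$$f(p_\beta)-S_Gf(p_\beta)=\big(\rho^{(1)}_{\beta_1}\otimes\cdots\otimes\rho^{(m)}_{\beta_m}\big)(f).$$
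Consequently, $1+\Lambda_q(G)^q\ge\prod_i\|\rho^{(i)}_{\beta_i}\|_q^q$. The same identity holds for $G_j'$ when $\beta\in\mathbb N^{m-1}$ and $|\beta|=j+1\le n$.

*Proof.* 1. The right-hand side has degree at most $n$. At a node $p_\alpha$ with $\alpha_m<n-j$, both it and $\phi w$ vanish. At every other node, the first $m-1$ coordinates form a point of $G_j'$. So the right-hand side is the interpolant. If $\phi$ depends only on $x_i$, then $S_{G_j'}\phi$ is its univariate interpolant on $P_j^{(i)}$. This gives the last statement.

2. The tensor product is supported on $\{p_\gamma:\gamma\le\beta\}\subseteq G\cup\{p_\beta\}$, and its coefficient at $p_\beta$ is $1$. It annihilates $\Pi_n$, because every monomial $x^\alpha$ with $|\alpha|\le n$ has $\alpha_i<\beta_i$ for some $i$. Apply it to $f-S_Gf$. The argument for $G'_j$ is identical. ∎

*Proof of Theorem 3(1).* If $\Lambda_1(G)>n^{2m}$, then $\Lambda_2(G)\ge n^m$ and both bounds hold.

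Otherwise put $n'=\lfloor n/m\rfloor$. By Lemma 4(1), the univariate chains $(P_j^{(i)})_{j\le n'}$, $i<m$, are $3m$-tame for large $n$. For each $i<m$, choose $\beta_i\in\{1,\dots,n'\}$ to maximize $\|\rho_{\beta_i}^{(i)}\|_q$. By Corollary 1 and Proposition 2 in dimension one, this maximum is at least $(n')^{1/2-\varepsilon/m}$ for $q=1$, and at least $(n')^{1/94.5}$ for $q=2$.

Put $\beta_m=n+1-\sum_{i<m}\beta_i$, which lies in $\{1,\dots,n\}$. Since $\|\rho^{(m)}_{\beta_m}\|_q\ge1$, Lemma 4(2) gives both bounds for large $n$. ∎

## 7 Approximation Theory

It remains to convert large Lebesgue functions into divergence for functions of prescribed regularity. Fix a smooth function $\varphi$ with $\varphi(0)=1$, $0\le\varphi\le1$ and support in the open ball of radius $1/2$.

**Lemma 5.** Let $0<\sigma<1$. Let either $X=H^{m/2+\sigma}(\Omega)$ and $q=2$, or $X=C^{0,\sigma}(\Omega)$ and $q=1$. Every unisolvent set $P$ of degree $n\ge1$ satisfies
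$$\Lambda_q(P)\le C\,n^{2\sigma/(1-\sigma)}\,\|S_P\|_{X\to C^0}^{1/(1-\sigma)}.$$

*Proof.* Let $\eta$ be the least distance between two nodes. For $v\in\mathbb R^P$, the function
$$f_v(x)=\sum_{p\in P}v(p)\,\varphi\big((x-p)/\eta\big)$$
equals $v$ on $P$, and its summands have disjoint supports. For integers $l\ge0$ this gives $\|f_v\|_{H^l}\le C\eta^{m/2-l}\|v\|_2$. Hölder's inequality on the Fourier side extends the bound to real $l\ge0$. Similarly, $\|f_v\|_{C^{0,\sigma}}\le C\eta^{-\sigma}\|v\|_\infty$. Choosing $v$ dual to $(L_p(x))_p$, we obtain in both cases
$$\Lambda_q(P)\le C\eta^{-\sigma}\|S_P\|_{X\to C^0}.\tag{11}$$

Let $p,p'$ be nodes at distance $\eta$. By Markov's inequality $\|\partial_iQ\|\le n^2\|Q\|$ for $Q\in\Pi_n$, and by (11),
$$1=L_p(p)-L_p(p')\le\sqrt m\,\eta\,n^2\|L_p\|\le Cn^2\eta^{1-\sigma}\|S_P\|_{X\to C^0}.$$
Use this to eliminate $\eta$ from (11). ∎

*Proof of Theorem 2.* Suppose the norms $\|S_{P_j}\|_{X\to C^0}$ are bounded. By Lemma 5,
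$$\max_{j\le n}\Lambda_q(P_j)=O\big(n^{2\sigma/(1-\sigma)}\big).$$
For $\sigma\le1/200$ the exponent is at most $2/199<1/95$. For $\sigma<1/5$ it is less than $1/2$. In either case this contradicts Theorem 1(1). ∎

*Proof of Theorem 3(2).* For the spaces of Theorem 2, use Theorem 3(1) in the preceding proof.

For $C^r$, fix a small $\varepsilon>0$. It suffices to find, for every grid $G$ of large degree $n$, a function $f$ with
$$\|f\|_{C^r}\le Cn^{3r},\qquad\|S_Gf\|\ge n^{(m-1)/3-m\varepsilon}-1.\tag{12}$$
Put $n'=\lfloor n/m\rfloor$ and $\eta=n^{-3}$. Call an index $i<m$ *crowded* if $P^{(i)}_{n'}$ contains points $a_i\ne b_i$ with $|a_i-b_i|<\eta$. Let $t$ be the number of crowded indices.

*Case $t\ge(m-1)/3$.* Take a smooth, compactly supported $\psi$ with $\psi(y)=y$ on $[-1,1]$, and put
$$f(x)=\prod_{i\text{ crowded}}\psi\big((x_i-a_i)/\eta\big).$$
Consider the $2^t$ points with $x_i\in\{a_i,b_i\}$ for crowded $i$ and $x_i=p_{i,0}$ otherwise. They belong to $G$, because $tn'\le n$. The mixed first divided difference of $f$ on these points is $\eta^{-t}$, and $S_Gf$ has the same divided difference. That divided difference is an average of a mixed partial derivative of order $t$. Markov's inequality therefore gives $n^{3t}\le n^{2t}\|S_Gf\|$, which proves (12).

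*Case $t<(m-1)/3$.* If $i<m$ is not crowded, any data bounded by $1$ on $P_{n'}^{(i)}$ extend, by disjoint bumps, to a function $\phi_i(x_i)$ with $|\phi_i|\le1$ and $|\phi_i^{(l)}|\le C_l\eta^{-l}$. By Markov's inequality, the polynomial $w$ of Lemma 4(1) satisfies the same derivative bounds. So every product of such functions in distinct variables has $C^r$ norm at most $Cn^{3r}$.

Suppose that $\Lambda_1(P_j^{(i)})>n^m$ for some uncrowded $i$ and some $j\le n'$. Choose $\phi_i$ to attain this Lebesgue constant. Then $f=\phi_iw$ satisfies (12), by Lemma 4(1).

Otherwise all uncrowded chains are $2m$-tame for large $n$. For each uncrowded $i$, Corollary 1 gives $\beta_i\in\{1,\dots,n'\}$ with $\|\rho_{\beta_i}^{(i)}\|_1\ge n^{1/2-\varepsilon}$. Choose $\phi_i$ to match the signs of $\rho^{(i)}_{\beta_i}$. For crowded $i$, put $\beta_i=0$ and $\phi_i=1$.

Let $\phi=\prod_{i<m}\phi_i$ and $j=\sum_{i<m}\beta_i-1$. Lemma 4(2) gives
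$$\|S_{G_j'}\phi\|\ge n^{(m-1-t)(1/2-\varepsilon)}-1\ge n^{(m-1)/3-m\varepsilon}-1.$$
By Lemma 4(1), $f=\phi w$ satisfies (12). ∎

*Proof of Theorem 3(3).* Apply Lemma 4(2) with $\beta=(n,1,0,\dots,0)$. By Lemma 1 and $\|\rho_1^{(2)}\|_2^2=2$, we get $\Lambda_2(G_n)\ge\sqrt n$. Together with Theorem 3(1),
$$\Lambda_2(G_n)\ge\max\{n^{1/2},n^{(m-1)/95}\}\qquad\text{for large }n.$$

The zeros of $T_{n+1}$ are at distance at least $cn^{-2}$ from each other and from $\pm1$. With $\eta=cn^{-2}$, the functions $f_v$ of Lemma 5 are supported in the interior of $\Omega$, so they extend periodically. The proof of (11) applies on the torus for every $\sigma=k-m/2>0$. It shows that the norm of $S_{G_n}$ on the periodic space is at least $cn^{-2\sigma}\Lambda_2(G_n)$. In the stated range of $k$, this grows like a positive power of $n$. ∎

## 8 Applications

**A1) Greedy node sequences.** Any sequence in $\Omega$ whose first $N(n)$ points are unisolvent for every $n$ defines a Newton chain. This covers Leja sequences with respect to a basis ordered by total degree. No other selection rule that is independent of $f$ can bring their Lebesgue constants down to $o(\sqrt n)$. Theorem 1(1) also applies to the finite sequences of discrete Leja points [4].

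**A2) Refinement must skip degrees.** Suppose nested sets of degrees $n_1<n_2<\cdots$ have Lebesgue constants of the optimal order $O((\log n_j)^m)$. Since
$$1-\frac{N(n_j)}{N(n_{j+1})}\le m\,\frac{n_{j+1}-n_j}{n_j},$$
Theorem 1(2) forces $n_{j+1}-n_j\ge c\,n_j/(\log n_j)^{2m}$ for infinitely many $j$, with $c>0$ depending on the implied constant. Large jumps in degree, as in the customary doubling of Chebyshev grids, are therefore necessary.

**A3) Noisy data.** If the samples carry independent errors of variance $1$, then $\Lambda_2^2$ is the largest variance of the interpolant on $\Omega$. Along every Newton chain it reaches $n^{2/95}$ by degree $n$, for all large $n$. For Chebyshev points on an interval, it stays bounded.

## 9 Discussion and Conclusions

On the cube, total-degree interpolation cannot combine degree-by-degree reuse of samples with polylogarithmic stability. Together with Theorem 0(3), our results show that the best growth rate of Lebesgue constants along a Newton chain lies between two powers of $n$ in every dimension. For $m\le2$, Theorem 0(2) shows that nestedness is the cause of this loss.

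The results have several limits. They concern uniform norms and nodes chosen independently of $f$. They do not affect convergence for sufficiently smooth or analytic functions, as studied in [2]. They say nothing about general non-nested node sets. We do not claim that any exponent is sharp, and we made no attempt to optimize $1/95$, $1/200$, $1/5$ or $1/9$.

The main open question is the dependence on the dimension. For grids the growth exponent is at least $(m-1)/2$, whereas for general chains we have proved only $1/2$. If some chains had Lebesgue constants $O_m(n^C)$ with $C$ independent of $m$, then giving up the grid structure would remove the dimension from the exponent. It would also be useful to know the exact Sobolev threshold for the best chain, which by Theorem 2 is at least $m/2+1/200$.
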